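# Matchings of Prescribed Residue in Arbitrary Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bipartite graph, not necessarily complete, with edge costs in an abelian group of order $m$, we study the problem of finding a *solution matching*, a perfect matching of specified cost. We show that if some group element is not the cost of a perfect matching, then every perfect matching contains a set of edges, of size bounded in terms of $m$, whose presence confines the cost to a coset of a proper subgroup. We obtain necessary and sufficient conditions for the existence of a solution matching, and a deterministic algorithm that is polynomial for every fixed $m$. In particular, the number of red edges of a perfect matching in a red and blue bipartite graph can be prescribed modulo any fixed integer without randomization. The exponent of the running time depends on $m$.

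**Key words** assignment problem, exact matching, congruence constraint, group-labeled digraph, derandomization.

## 1 Introduction

Let $G$ be a bipartite graph with $n$ nodes on each side and edge set $E$. Given costs $c_{ij}$ and a target $r$ in an abelian group $\Gamma$, the assignment problem with specified objective value asks for $x$ satisfying

$$\sum_{j:(i,j)\in E}x_{ij}=1\ \text{ for all } i,\qquad \sum_{i:(i,j)\in E}x_{ij}=1\ \text{ for all } j, \tag{1}$$

$$\sum_{(i,j)\in E}c_{ij}x_{ij}=r \quad\text{in }\Gamma, \tag{2}$$

$$x_{ij}\in\{0,1\}\ \text{ for all }(i,j)\in E. \tag{3}$$

For $\Gamma=\mathbb Z$ and $0$–$1$ costs this is the exact matching problem of Papadimitriou and Yannakakis [13]. It has a randomized polynomial algorithm [11]. For complete $G$, Karzanov [9] and Yi, Murty and Spera [17] found the reason why a value can be missing. Away from the extreme values, the costs of all perfect matchings must then have the same parity. Incomplete graphs are left open in [17].

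In this paper $G$ is arbitrary and $\Gamma$ is finite, of order $m$. For $\Gamma=\mathbb Z_m$, (2) is a congruence. The case $m=2$ is solved by looking for one alternating cycle of odd cost [1], and it has been extended to nonbipartite graphs [4]. For $m\ge3$ one may need several disjoint cycles. Nägele, Santiago and Zenklusen [12] met the circulation form of the problem as a base case of integer programming with a congruence constraint, and treated it by randomization. Goel's recent account [7] lists $\mathbb Z_2$ as the only group for which a prescribed cost can be reached in deterministic polynomial time without restricting the bipartite graph. His own deterministic bound is $2^{n^{o(1)}}$.

Our main result is structural. Suppose that the alternating cycles of one perfect matching still generate $\Gamma$ after any bounded number of edges has been fixed. Then every element of $\Gamma$ is the cost of a perfect matching (Theorem 1). The bound depends only on $m$. Thus in every bipartite graph, a missing residue is explained by a congruence that holds once a bounded number of edges are fixed (Theorem 2). From this we derive necessary and sufficient conditions for (1)–(3) (Theorem 3), and a deterministic algorithm that is polynomial for each fixed $m$ (Theorem 4). The algorithm extends to integer circulations with arbitrary capacities.

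We do not settle exact matching over $\mathbb Z$, which would require $m$ to grow with $n$. A preprint of Du [2] claims a deterministic polynomial algorithm for that problem in bipartite graphs. We have not verified it and do not use it. It would imply polynomial solvability for fixed $m$, but not Theorems 1 to 3.

## 2 Some Preliminaries

**PROBLEM 1** Input: a bipartite graph $G$, costs in a finite abelian group $\Gamma$, and $r\in\Gamma$. Output needed: a *solution matching*, that is, a perfect matching of cost $r$, or the statement that there is none.

It is convenient to work in a digraph $D$ with arc costs in $\Gamma$. Parallel arcs are allowed. Paths and cycles are directed, and a set of arcs is identified with its $0$–$1$ vector. The *boundary* $\partial y$ of a vector $y$ on the arcs gives outflow minus inflow at each node. A *circulation* is a set of arcs with boundary zero.

For an arc set $Z$, let $D^Z$ be obtained by reversing the arcs of $Z$ and negating their costs. Arcs keep their names when reversed.

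Given a perfect matching $M$ of $G$, direct all edges from the first side to the second, then reverse those of $M$ and negate their costs. Call the result $D_M$. Its circulations are exactly the sets $M\triangle M'$ with $M'$ a perfect matching, and such a circulation costs $c(M')-c(M)$. So Problem 1 reduces to finding a circulation of specified cost.

**Definition 1:** $\Gamma(D)$ is the subgroup generated by the costs of the cycles of $D$. For a subgroup $K$, $\tau_K(D)$ is the least number of arcs meeting all cycles with cost outside $K$. The digraph $D$ is *$T$-robust* if deleting fewer than $T$ arcs never changes $\Gamma(D)$. Equivalently, $\tau_K(D)\ge T$ for all proper subgroups $K$ of $\Gamma(D)$.

**LEMMA 1**

(a) *If $D$ is strongly connected, every integer vector with boundary zero has cost in $\Gamma(D)$.*

(b) *If $Z$ is a circulation, the circulations of $D^Z$ are the sets $Z\triangle Z'$ with $Z'$ a circulation of $D$, and they cost $c(Z')-c(Z)$. The digraphs $D$ and $D^Z$ have the same strong components, and corresponding components have the same group.*

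(c) *In linear time the arc costs can be changed, without changing the cost of any circulation, so that they generate $\Gamma(D)$.*

**Proof.** (a) Some sum of cycles is positive on all arcs. Adding a large multiple of it makes the given vector nonnegative, and hence a sum of cycles.

(b) The first assertion is immediate. Every arc of $Z$ lies on a cycle inside $Z$, so reversing $Z$ preserves reachability. The group of a component is generated by the differences between costs of its circulations, and these differences are unchanged.

(c) Give cost zero to the arcs between strong components. In each component, subtract a potential difference so that the arcs of a spanning tree of the underlying graph cost zero. Each remaining arc now has the signed cost of its fundamental cycle, which is in $\Gamma(D)$ by (a). ∎

**LEMMA 2** *Let $H$ be an abelian group of order at most $m$.*

(a) *Any sequence of $m$ elements of $H$ has a nonempty subsequence with sum zero.*

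(b) *If a sequence in $H$ has at least $m$ terms outside each proper subgroup, every element of $H$ is the sum of a subsequence.*

**Proof.** (a) Two of the $m+1$ initial sums coincide.

(b) Select terms one at a time, and let $\Sigma$ be the set of subsequence sums of the selected terms. While $\Sigma\ne H$, its stabilizer is a proper subgroup. Selecting a term outside the stabilizer enlarges $\Sigma$. Fewer than $m$ selections are made, so such a term is always available. ∎

As an example, take $K(3,3)$ with the identity cost matrix and $\Gamma=\mathbb Z_3$. The perfect matchings cost $0$ or $1$. The alternating cycles generate $\mathbb Z_3$, yet the value $2$ is missing. So knowing $\Gamma(D)$ does not solve the problem. Likewise, $m-2$ disjoint cycles of cost $1$ in $\mathbb Z_m$ miss the value $m-1$. So the robustness needed in Theorem 1 must grow with $m$.

## 3 Two Procedures

The procedures of this section are used only to prove Theorem 1. The algorithm does not carry them out. A random set of arcs is *$\varepsilon$-spread* if it contains each arc with probability at most $\varepsilon$.

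**PROCEDURE 1: To spread the cycles whose costs lie outside a subgroup.**

**LEMMA 3** *If $\tau_K(D)\ge T\ge2$, there is an $O((\log T)^2/T)$-spread random cycle whose cost is always outside $K$. The implied constant is absolute.*

**Proof.** Call a cycle *bad* if its cost is outside $K$. Let $\nu\ge1$ be the largest value of a fractional packing of bad cycles with unit arc capacities. Normalizing the packing gives a $(1/\nu)$-spread bad cycle. So it suffices to show that $\tau_K(D)=O(\nu\log^2 2\nu)$.

By LP duality there are arc lengths $\ell\ge0$, of total $\nu$, under which each bad cycle has length at least $1$. Give each node a weight $\mu$ equal to the total length of the arcs leaving it. Let $\xi=1/(C\log2\nu)$, with $C$ a large absolute constant. Delete the at most $\nu/\xi$ arcs longer than $\xi$.

Let $S$ be a strong component that still contains a bad cycle. Then $\mu(S)\ge1$. Measure distances $d$ inside $S$.

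There are nodes $s,t$ with $d(s,t)\ge1/3$. Otherwise fix a node $v$, and let $\alpha(u),\beta(u)$ be the costs of shortest paths from $v$ to $u$ and from $u$ to $v$. A closed walk of length less than $1$ has cost in $K$. So for each arc $e=(u,u')$ of $S$, both $\alpha(u)+c_e+\beta(u')$ and $\alpha(u')+\beta(u')$ are in $K$. Hence $c_e\equiv\alpha(u')-\alpha(u)\pmod K$, and $S$ has no bad cycle, a contradiction.

For $j=1$ to $J=\lfloor1/(6\xi)\rfloor$, let $b_j$ be the weight of the nodes $u$ with $(2j-2)\xi\le d(s,u)<2j\xi$. Consider a ball around $s$ with radius uniform in $[(2j-1)\xi,2j\xi)$. An arc $e$ leaves this ball with probability at most $\ell_e/\xi$, and only if its tail is counted in $b_j$. So some such ball is left by at most $b_j/\xi$ arcs of $S$. Since the ball separates $s$ from $t$, we also have $b_j\ge\xi$.

By doubling, at most $1+\log_2(\nu/\xi)$ indices satisfy $b_j>\sum_{i<j}b_i$. The same bound holds for $b_j>\sum_{i>j}b_i$. For large $C$, some index satisfies neither inequality. Delete the arcs of $S$ leaving the corresponding ball. Their number is at most $1/\xi$ times the weight of the lighter of the two sides. Charge them to the nodes of that side in proportion to weight.

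Repeat until no bad cycle remains. Each time a node is charged, the weight of its component is at least halved. So it is charged at most $1+\log_2\nu$ times, and at most $\nu(2+\log_2\nu)/\xi$ arcs are deleted in all. ∎

**PROCEDURE 2: To merge two spread systems of paths and cycles.**

A *$k$-system* is a set of arcs, given with a decomposition into an ordered list of at most $k$ arc disjoint paths and cycles. Two independent spread systems may share arcs with probability one, as a row and a column of a grid do when each crossing is an arc. The next lemma reroutes their sum while keeping track of its cost.

**LEMMA 4** *There is an absolute constant $\kappa$ with the following property. Let $A,B$ be independent $\varepsilon$-spread random $k$-systems, let $N=(2k)^\kappa$, and suppose $N\varepsilon\le1$. For all $(A,B)$ in an event of probability at least $0.9$, one can choose at random a family $\mathcal R$ of arc sets such that:*

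(i) *each $R\in\mathcal R$ has $\partial R=\partial A+\partial B$, and $A+B=\sum_{R\in\mathcal R}n_RR$ for integers $n_R$ with sum $1$;*

(ii) *given $(A,B)$, each arc outside $A\cup B$ lies in some member of $\mathcal R$ with probability at most $N\varepsilon$.*

**Proof.** Let $q=2k+1$ and $N'=N/q$. Remove one arc from each cycle of each system, by a rule that depends only on that system. Let $Q$ be the set of removed arcs, and $A^\circ,B^\circ$ the remaining systems of paths. Except with probability at most $2k\varepsilon$, no arc removed from one system belongs to the other. Consider only such pairs.

Let $b=\partial A^\circ+\partial B^\circ$, and assign capacities

$$u_e=\begin{cases}1&e\in A^\circ\triangle B^\circ,\\ 1-1/q& e\in A^\circ\cap B^\circ,\\ 0&e\in Q,\\ N'\varepsilon&\text{otherwise.}\end{cases}$$

*A fractional flow suffices.* Suppose there is a real vector $y$ with $\partial y=b$ and $0\le y\le u$. By total unimodularity there is a random integer vector $Y$ with boundary $qb$ and mean $qy$, lying between $\lfloor qy\rfloor$ and $\lceil qy\rceil$. Then $Y\le q$ and $Y+A^\circ+B^\circ\le q+1$.

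An integer vector between $0$ and $h$ with boundary $hb$ is a sum of $h$ arc sets with boundary $b$. This is the integer decomposition theorem of Baum and Trotter [15, Theorem 19.4]. Apply it to $Y$ with $h=q$, and to $Y+A^\circ+B^\circ$ with $h=q+1$. Adding $Q$ to each of the resulting sets gives a family satisfying (i). Property (ii) holds because $\mathbb E Y_e\le qN'\varepsilon$ outside $A\cup B$.

It remains to bound the probability $\pi$ that no such $y$ exists.

*The shape of a violated cut.* If $y$ does not exist, Gale's theorem [6] gives a node set $L$ whose leaving arcs have total capacity less than $b(L)$. Note that $b(L)\le2k$.

Let $\mathcal C$ be the set of arcs of $A^\circ\cup B^\circ$ leaving $L$. Since $(b(L)+1)(1-1/q)\ge b(L)$, we have $|\mathcal C|\le b(L)$. Some arc of $\mathcal C$ belongs to both systems, since otherwise $\mathcal C$ would have capacity at least $b(L)$. Altogether at most $4k+2k/(N'\varepsilon)$ arcs leave $L$. Hence

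$$\Pr[\text{an independent copy of $A$ has an arc leaving }L]\le 6k/N', \tag{4}$$

and the same bound holds for a copy of $B$.

An *exit* of a path is an arc of it that leaves $L$. If a path starts in $L$, its first exit, if any, is its *opening arc*. If it ends outside $L$, its last exit, if any, is its *closing arc*. A path lies inside $L$ before its opening arc and outside $L$ after its closing arc.

We claim that, possibly after exchanging $A$ and $B$, there are a path $a$ of $A^\circ$ starting in $L$, paths $b_1,b_2$ of $B^\circ$, and arcs $z_1,z_2$ of one of two kinds.

($\alpha$) $z_1=z_2$ is the first exit of $a$ and the closing arc of $b_1=b_2$.

($\beta$) $z_1,z_2$ are the first two exits of $a$, $z_1$ is the opening arc of $b_1$, and $z_2$ is the closing arc of $b_2$.

Let $O_A,C_A,O_B,C_B$ be the sets of opening and closing arcs of the two systems. Let $j_A,j_B$ count their paths that start in $L$ and end outside. Then

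$$|O_A|,|C_A|\ge j_A,\qquad |O_B|,|C_B|\ge j_B,\qquad |\mathcal C|\le b(L)\le j_A+j_B.$$

Suppose ($\alpha$) occurs in neither order. Then $O_A\cap C_B=O_B\cap C_A=\emptyset$. So equality holds throughout, and both $\{O_A,C_B\}$ and $\{O_B,C_A\}$ partition $\mathcal C$. The equalities also show that every path with an exit starts in $L$ and ends outside.

Since some arc of $\mathcal C$ is shared, some path has two exits, say the path $a$ of $A^\circ$. Its first exit is not in $C_A$, so it is in $O_B$. Its second exit is not in $O_A$, so it is in $C_B$. This is ($\beta$), and the claim is proved.

*An array of violated cuts.* For each pair $(A,B)$ without a flow $y$, fix a choice of $L,a,b_1,b_2,z_1,z_2$. Its *type* records which system contains $a$, the kind, and the positions of the three paths in their lists. There are at most $4k^3$ types, so one has probability at least $\pi/(4k^3)$. By symmetry assume that it has $a$ in $A^\circ$.

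Put $s=73$ and $t=2(73!)^2+1$. Take independent copies $A_1,\dots,A_s$ of $A$, called rows, and $B_1,\dots,B_t$ of $B$, called columns. By two applications of Jensen's inequality, all $st$ pairs have the chosen type with probability at least $(\pi/4k^3)^{st}$. Write $L_{ij},z_1(i,j),z_2(i,j)$ for the data of $(A_i,B_j)$. We show that in this event the following is impossible:

$$\text{for all }i,j,\text{ no copy other than }A_i,B_j\text{ has an arc leaving }L_{ij}. \tag{5}$$

Assume (5). For $h=1,2$, row $i$ orders the columns by the positions of the arcs $z_h(i,j)$ on its path $a$. Column $j$ orders the rows by the positions of these arcs on its path $b_h$. There are no ties, by (5). Call these the *$h$-orders*.

By the choice of $t$, three columns induce the same $1$-order and the same $2$-order on all rows. Since $s>2\cdot36$, three rows induce the same two orders on these columns. Keep only this $3\times3$ array.

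Choose a row $i$ that is neither last in the $2$-order nor first in the $1$-order. Let $j_0$ be the first column in the $2$-order. Name the other two columns $j,j'$, with $j$ before $j'$ in the $1$-order.

Let $g\in\{j,j'\}$, and let row $i'$ follow $i$ in the $2$-order. Start with the arc $z_2(i,j_0)$, follow $b_2$ of $B_{j_0}$ to $z_2(i',j_0)$, and then follow $a$ of $A_{i'}$ to $z_2(i',g)$. The last arc lies on $b_2$ of $B_g$ after $z_2(i,g)$, so it is outside $L_{ig}$. By (5) the walk never leaves $L_{ig}$. Therefore

$$z_2(i,j_0)\text{ has both ends outside }L_{ig}\qquad(g=j,j'). \tag{6}$$

On the path $a$ of $A_i$, this arc precedes $z_2(i,g)$. For kind ($\alpha$) this is already a contradiction. For kind ($\beta$), (6) places the arc after $z_1(i,g)$. So the path $a$ of $A_i$ meets

$$z_1(i,j),\quad z_1(i,j'),\quad z_2(i,j_0),\quad z_2(i,j) \tag{7}$$

in this order.

Now let row $i''$ precede $i$ in the $1$-order. The arc $z_1(i'',j)$ lies on $b_1$ of $B_j$ before $z_1(i,j)$, so it is inside $L_{ij}$. From it follow $a$ of $A_{i''}$ to $z_1(i'',j')$, and then $b_1$ of $B_{j'}$ to $z_1(i,j')$. By (5), $z_1(i,j')$ is inside $L_{ij}$.

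The second arc in (7) is thus inside $L_{ij}$, and the third is outside by (6). There is an exit between them. This contradicts the fact that the first and last arcs in (7) are consecutive exits.

So (5) fails whenever all pairs have the chosen type. By (4),

$$(\pi/4k^3)^{st}\le st(s+t)\cdot6k/N'.$$

Since $s,t$ are absolute constants, a large $\kappa$ makes both $\pi$ and $2k\varepsilon$ at most $0.05$. ∎

## 4 A Sufficient Condition for the Existence of a Solution Matching

**Theorem 1.** *For every $m$ there is an integer $T(m)$ such that, if $|\Gamma(D)|\le m$ and $D$ is $T(m)$-robust, then every element of $\Gamma(D)$ is the cost of a circulation of $D$.*

**Proof.** We use induction on $m$, with $T(1)=1$ and $T(m)\ge T(m-1)$. By Lemma 1(c) we may assume that $\Gamma=\Gamma(D)$ and that it has order $m\ge2$. Fix a target $r$.

Let $t$ be the minimum of $\tau_K(D)$ over the proper subgroups $K$, and let $\lambda=\log t$. We show that $r$ is attained when $t$ is large in terms of $m$. All constants and $o(1)$ terms below depend only on $m$.

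We will define two subgroups $K_0$ and $H$. We first reach $r$ modulo $H+K_0$, then modulo $H$, and then exactly.

**(i) Spread cycles.** Delete $t$ arcs so that the group of the digraph becomes smaller. While the remaining digraph is not $t$-robust, delete fewer than $t$ further arcs to make its group smaller again. This gives a set $X$ of at most $mt$ arcs such that $D_0=D-X$ is $t$-robust and $K_0=\Gamma(D_0)\ne\Gamma$.

Say that a random arc set has *level* $a$ if it is $(\lambda^a/t)$-spread. A random collection of sets has level $a$ if its union does. Conditioning on an event of probability at least $1/\lambda$ raises the level by at most one. Lemma 3 supplies the following random cycles of level $3$:

- for each proper subgroup $K$ of $\Gamma$, a cycle $C_K$ of $D$ with cost outside $K$;
- for each proper subgroup $K$ of $K_0$, a cycle $C'_K$ of $D_0$ with cost in $K_0\setminus K$.

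Condition each $C_K$ on its most likely cost. It now has level $4$ and a constant cost. These constant costs generate $\Gamma$, since no proper subgroup contains them all.

**(ii) Switches.** Number the strong components of $D_0$ in topological order. For an interval $I$ of these numbers, let $D_I$ be the subgraph of $D_0$ induced by the corresponding components. A *switch on $I$ of value $\gamma$* is a random pair $(Z,Z')$ of circulations of $D$ that differ only inside $D_I$ and always satisfy $c(Z')-c(Z)=\gamma$.

Put $\rho=m2^m$ and $\phi(a)=(\kappa+1)(a+2)$. Let $a_0=4$, and obtain $a_{j+1}$ by applying $\phi$ to $a_j$ a total of $\rho+m$ times. Let $\theta_m=\rho$ and $\theta_j=\rho+m\theta_{j+1}$.

Choose elements $\gamma_1,\gamma_2,\dots$ as follows. Suppose $\gamma_1,\dots,\gamma_j$ have been chosen, and let $H$ be the subgroup they generate. If for some $\gamma\notin H$ there are $\theta_{j+1}$ disjoint intervals, each carrying a switch of value $\gamma$ and level $a_{j+1}$, put $\gamma_{j+1}=\gamma$. Otherwise stop. We stop with $j<m$. Keep this $j$ and this $H$.

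A family of intervals without $\theta$ disjoint members can be met by fewer than $\theta$ points. So there is a set $P$ of at most $m\theta_{j+1}$ numbers such that

$$\text{every interval carrying a switch of level }a_{j+1}\text{ and value outside }H\text{ meets }P. \tag{8}$$

On the other hand, each $\gamma_i$ is the value of switches of level $a_j$ on at least $\rho$ disjoint intervals that avoid $P$.

**(iii) A partition.** For each proper subgroup $H'$ of $H$, choose some $\gamma_i\notin H'$ and make $m$ *requests* for an interval from its list. There are at most $\rho$ requests.

The requests can be given pairwise disjoint intervals. Among the intervals still available to unfilled requests, repeatedly select one with the smallest right end, and discard those meeting it. Each selection removes at most one interval from each remaining list. For an interval $I$ so selected, write $H_I$ for the subgroup $H'$ of its request.

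Partition all the numbers into intervals, called *parts*. They are the selected intervals, the single points of $P$, and the maximal intervals left over. The number $p$ of parts is bounded in terms of $m$. Let $W$ be the set of arcs of $D$ that lie in no $D_I$ with $I$ a part. Write $c_I(Z)$ for the cost of $Z\cap D_I$.

A circulation crosses the gap between two consecutive parts equally often in the two directions, and only arcs of $X$ cross backwards. Hence every circulation $Z$ satisfies $|Z\cap W|\le p|Z\cap X|$. For a random circulation of level $a$ this gives

$$\mathbb E|Z\cap W|\le pm\lambda^a. \tag{9}$$

If several circulations agree on $W$, we may take each part from any one of them and again obtain a circulation.

**(iv) Merging pairs.** A *pair* is a random pair $(A,A')$ of circulations agreeing on $W$. It is *idle* on a part $I$ if $A,A'$ always agree on $D_I$. It *serves* a selected part $I$ if always

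$$c_I(A')-c_I(A)\in H\setminus H_I.$$

*Claim.* Let $(A,A')$ and $(B,B')$ be pairs of level $a$, where $\phi(a)\le a_{j+1}$. Let $\mathcal I$ be a set of selected parts, each served by one of the pairs while the other is idle on it. Then there is a pair $(Z,Z')$ of level $\phi(a)$ that serves the parts in $\mathcal I$ and is idle on all others. If $c(A)$ and $c(B)$ are constant modulo $H+K_0$, then $c(Z)\equiv c(A)+c(B)\pmod{H+K_0}$.

To prove this, take the two pairs independent. Decompose $A\setminus W$ into at most $|A\cap W|$ paths and some cycles. Within each part, discard collections of cycles of total cost zero until fewer than $m$ cycles remain, using Lemma 2(a). The resulting system $\hat A$ has the same boundary as $A\setminus W$, and the same cost in each part. Define $\hat A',\hat B,\hat B'$ likewise.

By (9), with probability $1-o(1)$ these are $k$-systems for $k=\lceil\lambda^{a+1}\rceil$. Replace an oversized system by the empty one, and count this as a failure. Also $A\cap B\cap W=\emptyset$ except with probability at most $pm\lambda^{2a}/t=o(1)$.

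Apply Lemma 4 in $D-W$ to $\hat A,\hat B$, and again to $\hat A',\hat B'$. Here $\varepsilon=\lambda^a/t$ and $N\le\lambda^{\kappa(a+2)}$, so $N\varepsilon\le1$. Everything succeeds with probability at least $1/2$. Condition on success, and add $(A\cup B)\cap W$ to each member of the two families.

We obtain a family $\mathcal Z$ of circulations agreeing on $W$. Its union is $8N\varepsilon$-spread, so it has level $\phi(a)-1$. By Lemma 4(i), for every part $I$, both

$$c_I(A)+c_I(B)\quad\text{and}\quad c_I(A')+c_I(B') \tag{10}$$

lie in every coset, of any subgroup, that contains all the values $c_I(Z)$, $Z\in\mathcal Z$.

If $I$ is a point of $P$, these values are congruent modulo $K_0$ by Lemma 1(a). Let $I$ be any other part, and let $\gamma\notin H$. The probability that two of the values differ by $\gamma$ is less than $1/\lambda$. Otherwise, conditioning on this event and changing only the part $I$ would give a switch on $I$ of value $\gamma$ and level $\phi(a)$, contrary to (8).

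So with probability $1-o(1)$, in each part outside $P$ the values are congruent modulo $H$. Condition on this event. The level is now $\phi(a)$.

For $I\in\mathcal I$, the two elements in (10) are not congruent modulo $H_I$. Hence two members of $\mathcal Z$ have costs in $I$ that differ by an element of $H\setminus H_I$. Use them for $Z$ and $Z'$ on $I$. On every other part use one member of $\mathcal Z$ for both. Summing (10) over the parts and adding the cost on $W$ gives the congruence for $c(Z)$. This proves the claim.

**(v) Reaching $r$ modulo $H+K_0$.** The switch on a selected part is a pair of level $a_j$ that serves this part and is idle elsewhere. Start from $(\emptyset,\emptyset)$ and merge these switches in, one at a time. Then condition on the most likely cost of the first circulation.

Every element of $\Gamma$ is a sum of fewer than $m$ of the costs of the cycles $C_K$, with repetitions allowed. So by merging fewer than $m$ pairs of the form $(C_K,C_K)$ we obtain a pair $(A,A')$ that serves all selected parts and satisfies

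$$c(A)\equiv r\pmod{H+K_0}. \tag{11}$$

There are at most $\rho+m$ steps. The levels therefore never exceed $a_{j+1}$, as the claim requires.

**(vi) Reaching $r$ modulo $H$.** Let $D_*$ be the union of the strong components numbered by $P$, without the arcs between them. Let $D_*^A$ be obtained by reversing the arcs of $A$ in it. Its cycles have costs in $K_0$, by Lemma 1(a). Put $T_0=T(m-1)$. We show that for each subgroup $K$ with $H\subseteq K\subsetneq H+K_0$,

$$\Pr[\tau_K(D_*^A)\ge T_0]\ge1/2. \tag{12}$$

The subgroup $K\cap K_0$ is proper in $K_0$. The cycle $C=C'_{K\cap K_0}$ has cost outside $K$, hence outside $H$, and it lies within one part. For a given part outside $P$ and a given cost, the probability that $C$ lies in that part and has that cost is less than $1/\lambda$. Otherwise $(\emptyset,C)$, conditioned on this event, would violate (8). So we may condition on $C\subseteq D_*$, after which $C$ has level $4$. Take it independent of $A$.

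Suppose (12) is false. With probability at least $1/2$ there is then a set $Y=Y(A)$ of fewer than $T_0$ arcs of $D_*$ with the following property. Every circulation that agrees with $A$ on $Y$ and outside $D_*$ has cost in $c(A)+K$. Put $Y=\emptyset$ when there is no such set.

Turn $(A\cap D_*)\setminus Y$ into a system $\hat A$ with the same boundary and cost, as in (iv). By (9), with probability $1-o(1)$ it is a $k$-system, with $k$ a fixed power of $\lambda$. Treating oversized systems as before, apply Lemma 4 in $D_*$ to $\hat A$ and $C$.

The probability that $C$ meets $Y$ is $o(1)$. By Lemma 4(ii), so is the probability that $C$ avoids $Y$ but a member of $\mathcal R$ meets it. Hence there is an outcome in which $Y$ has the stated property, $\mathcal R$ is defined, and all its members avoid $Y$.

In this outcome each set

$$R\cup(A\cap Y)\cup(A\setminus D_*),\qquad R\in\mathcal R,$$

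is a circulation with cost in $c(A)+K$. By Lemma 4(i), this coset also contains $c(A)+c(C)$. But $c(C)\notin K$. This contradiction proves (12).

The proof of (12) used only that $A$ has bounded level. We may therefore condition on the event in (12) for each $K$ in turn. Fix an outcome $(A,A')$ in which all these events hold.

With costs taken modulo $H$, the digraph $D_*^A$ has group $(H+K_0)/H$ and is $T_0$-robust. This group has order at most $|K_0|<m$. By the induction hypothesis and (11), we can change $A$ inside $D_*$ so that its cost becomes $r$ modulo $H$.

**(vii) Reaching $r$.** The selected parts avoid $P$, so they were not affected in (vi). On each of them we may independently replace $A$ by $A'$. The resulting changes of cost lie in $H$, and at least $m$ of them lie outside each proper subgroup of $H$. By Lemma 2(b), some choice makes the cost exactly $r$. ∎

## 5 Conditions for the Nonexistence of a Solution Matching

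From now on $m=|\Gamma|$.

**Theorem 2.** *Suppose some element of $\Gamma$ is not the cost of a perfect matching of the bipartite graph $G$. Then for every perfect matching $M$ there are a proper subgroup $K$ and a set of fewer than $T(m)$ edges of $M$ such that all perfect matchings containing these edges have cost in $c(M)+K$.*

**Proof.** By Theorem 1, either $\Gamma(D_M)\ne\Gamma$ or $D_M$ is not $T(m)$-robust. In both cases there is a set $Y$ of fewer than $T(m)$ arcs such that $K=\Gamma(D_M-Y)$ is proper. For each arc of $Y$, take the edge of $M$ at one of its ends. A perfect matching $M'$ containing these edges agrees with $M$ on $Y$. So $M\triangle M'$ is a circulation of $D_M-Y$, and its cost is in $K$. ∎

When $m$ is prime, the edges in Theorem 2 determine the cost completely. Theorem 1 also has a consequence for digraphs without costs.

**Corollary 1.** *Let $p$ be prime. In every digraph, either each residue modulo $p$ is the total length of some family of node disjoint cycles, or fewer than $T(p)$ nodes meet all cycles whose length is not divisible by $p$.*

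**Proof.** Give each arc cost $1\in\mathbb Z_p$, and split each node into an arc of cost $0$. Circulations now correspond to families of node disjoint cycles, the empty family included. If a residue is missing, Theorem 1 gives fewer than $T(p)$ arcs meeting all cycles of nonzero cost. For each of these arcs, take an original node at one of its ends. ∎

Theorem 2 does not yet give an algorithm, because robustness depends on the matching at which it is tested. The next lemma removes this dependence.

**LEMMA 5** *For every digraph $D$, subgroup $K$ and integer $t\ge1$, there is a set $Y$ of at most $2t^2$ arcs such that $D'=D-Y$ satisfies one of the following.*

(a) $\Gamma(D')\subseteq K$.

(b) $\tau_K((D')^Z)\ge t$ *for every circulation $Z$ of $D'$.*

**Proof.** Assume that (b) fails for $Y=\emptyset$. Then there are a circulation $Z$ and a set $X$ of fewer than $t$ arcs with $\Gamma(D^Z-X)\subseteq K$. Arrange the strong components of $D^Z-X$ in topological order.

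Consider a gap between two consecutive components, with arcs directed as in $D$. An arc of $D-X$ that crosses it backwards belongs to $Z$. An arc of $Z$ that crosses it forwards belongs to $X$. Since $Z$ crosses equally often in both directions, fewer than $t$ arcs of $D-X$ cross the gap backwards. To *close* the gap is to delete these arcs.

Call an interval of components *bad* if it contains a cycle of $D-X$ with cost outside $K$. A single component is not bad, by Lemma 1(a). Starting from the left, cut off shortest bad initial intervals, one after another. Stop when $t$ of them have been found or the remainder is not bad.

If fewer than $t$ are found, delete $X$ and close the gaps on both sides of the last component of each. Every remaining cycle lies in an interval that is not bad, so (a) holds.

If $t$ are found, delete $X$ and close the gap after each. The remaining digraph has $t$ different strong components whose groups are not contained in $K$. By Lemma 1(b), this stays true after reversing any circulation. So (b) holds.

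In both cases at most $2t^2$ arcs are deleted. ∎

**Definition 2:** A *certificate for $r$* in $D$ consists of a circulation $Z$ and an arc set $F$ such that $D^Z-F$ is $T(m)$-robust and $r\in c(Z)+\Gamma(D^Z-F)$.

**Theorem 3.** *For every $m$ there is an integer $f(m)$ such that the following hold for every digraph $D$ with costs in an abelian group of order $m$.*

(i) *If there is a certificate for $r$, then $D$ has a circulation of cost $r$.*

(ii) *If $S$ is a circulation of cost $r$, there is a set $F$ of at most $f(m)$ arcs such that $(Z,F)$ is a certificate for $r$ for every circulation $Z$ with $Z\cap F=S\cap F$.*

**Proof.** Part (i) follows from Theorem 1 and Lemma 1(b).

For (ii), list the subgroups of $\Gamma$ as $K_1,\dots,K_s$, repeating some so that $s=2^m$. Define

$$t_s=T(m),\qquad t_i=T(m)+\sum_{j>i}2t_j^2,\qquad f(m)=\sum_{i=1}^s2t_i^2.$$

Starting from $D^S$, apply Lemma 5 successively with $(K_1,t_1),\dots,(K_s,t_s)$. Let $F$ be the set of all deleted arcs.

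Let $Z$ agree with $S$ on $F$. Then $Z\triangle S$ is a circulation of $D^S-F$, and reversing it gives $D^Z-F$. By Lemma 1(b) these two digraphs have the same group, and it contains $r-c(Z)$.

Let $K_i$ be a proper subgroup of this group. Alternative (a) cannot have occurred at step $i$, so (b) did. At most $t_i-T(m)$ arcs were deleted afterwards. Hence $\tau_{K_i}(D^Z-F)\ge T(m)$, and $D^Z-F$ is $T(m)$-robust. ∎

## 6 Algorithm for the General Problem

**Step 1:**

Find a perfect matching $M_0$ of $G$. If there is none, there is no solution matching; terminate. Otherwise put $D=D_{M_0}$ and $r'=r-c(M_0)$.

**Step 2:**

For every set $F$ of at most $f(m)$ arcs and every $F_1\subseteq F$, look for one circulation $Z$ with $Z\cap F=F_1$. This is an ordinary perfect matching problem with some edges prescribed and some forbidden.

For each $Z$ found, compute $K=\Gamma(D^Z-F)$ by Lemma 1(c). Check whether $r'\in c(Z)+K$, and whether $\Gamma(D^Z-F-Y)=K$ for all sets $Y$ of fewer than $T(m)$ arcs.

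If both checks succeed for some $F,F_1$, go to Step 3. Otherwise there is no solution matching; terminate.

**Step 3:**

Examine the arcs of $D$ one at a time. Delete an arc permanently if the test in Step 2 still succeeds without it. Let $S$ be the set of arcs left at the end. Then $M_0\triangle S$ is a solution matching; terminate.

## 7 Computational complexity analysis

**Theorem 4.** *For every fixed finite abelian group $\Gamma$, the algorithm solves Problem 1 on all bipartite graphs in deterministic polynomial time.*

**Proof.** By Theorem 3(i), the test in Step 2 succeeds only if a circulation of cost $r'$ exists. If one exists, Theorem 3(ii) gives sets $F,F_1$ for which the test succeeds, whichever $Z$ is found.

After Step 3 there is still a circulation of cost $r'$. It uses every remaining arc, since an unused arc would have been deleted. So it equals $S$.

For fixed $m$, Step 2 considers $O(n^{2f(m)})$ choices of $F,F_1$. Each needs one perfect matching, found in $O(n^{2.5})$ time [8], and $O(n^{2T(m)-2})$ group computations of cost $O(n^2)$ each. Step 3 repeats the test at most $n^2$ times. The total is $O(n^{2f(m)+2T(m)+3})$. ∎

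Taking $\Gamma=\mathbb Z_q^d$, we can prescribe the number of edges of each of $d$ colors modulo $q$, for any fixed $d$ and $q$.

**Corollary 2.** *Fix a finite abelian group $\Gamma$. Given a network with arbitrary integer lower and upper capacities and arc costs in $\Gamma$, one can find a feasible integer circulation of specified cost, or show that there is none, in deterministic strongly polynomial time.*

**Proof.** Let $l,u$ be the capacities. Find a feasible integer circulation $z$ by a maximum flow computation, stopping if there is none. Any other feasible integer circulation differs from $z$ by a conformal sum of unit flows around cycles, and every partial sum is feasible. By Lemma 2(a), each attainable cost is attained with fewer than $m$ such cycles.

So replace each arc $e$ by $\min(u_e-z_e,m)$ forward arcs of cost $c_e$ and $\min(z_e-l_e,m)$ backward arcs of cost $-c_e$. Apply Steps 2 and 3 to this digraph, with the target reduced by the cost of $z$. Each $Z$ is now found by a maximum flow computation. ∎

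The numbers $T(m)$ and $f(m)$ given by the proofs are very large, and the algorithm is not a practical one. We do not know whether the exponent can be made independent of $m$. The proofs do not cover nonbipartite graphs, or the minimization of a second objective subject to (2).

## 8 Acknowledgements

The question, and the idea that a missing value should be explained by a congruence, come from [9] and [17]. Lemma 3 adapts the region growing method of Seymour [16] and of Even, Naor, Schieber and Sudan [5]. Rerouting through a grid of crossing paths, as in Lemma 4, is familiar from the work of Reed, Robertson, Seymour and Thomas [14] on packing directed cycles. The closest earlier structural result that we know is the half-integral packing theorem for directed odd cycles [10]. Fixing a bounded number of edges and then solving an ordinary matching problem is used in [3] for a different purpose. Lemmas 1 and 2 are standard.
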